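# Sensitivity analysis for discretized optimal control problems with final-state constraints: from Legendre to Pontryagin multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the value $V_h$ of a perturbed optimal control problem with exact final-state constraints, when the controls are constant on the cells of a uniform grid of step $h$. If the reference solution of the localized relaxed problem is unique and has no abnormal Pontryagin multiplier, then $V_h$ differs from the relaxed value by $O(h)$, for all small perturbations. Under second-order sufficient conditions, we compute the term of order $h$ for perturbations of size $\sqrt h$ or $h$, as an epi-limit with respect to the right-hand side of the constraints. It is given by an integer program over needle variations. For schemes of order at least two, this program interpolates between the sensitivity formula based on Pontryagin multipliers and a different one, based on the Lagrange multipliers that satisfy the Legendre condition. In particular, the error can be of order exactly $h$ with exact integration, and the second derivative of $V_h$ need not converge to that of the relaxed value.

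**Key-words:** optimal control, sensitivity analysis, discretization, relaxation, Pontryagin multipliers, integer programming.

## 1 Introduction

Consider an optimal control problem with finitely many final-state constraints, whose data depend on a parameter $\theta$. Let $V(\theta)$ be the value of its relaxation near an $R$-strong solution $\bar u$. Bonnans, Pfeiffer and Serea [4] expanded $V$ to the second order. Their coefficients involve maxima over Pontryagin multipliers rather than Lagrange multipliers, and their qualification condition only excludes abnormal Pontryagin multipliers. Both features rely on variations of the control that are large on sets of measure of order $\theta$ or $\theta^2$. On a grid of step $h$, no such variation is shorter than $h$. We ask what remains of the expansion after discretization, and which multipliers govern the discretized value $V_h$.

We work with uniform grids, one control value per cell, and a general one-step scheme. The final constraints are imposed exactly. We first prove that $|V_h-V|\le Ch$ for small perturbations, assuming only that $\bar u$ is the unique solution of the localized relaxed problem and is qualified in the sense of [4] (theorem 7). The control $\bar u$ may be merely measurable, and the velocity sets need not be convex.

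We then identify the term of order $h$, under second-order conditions implied by those of [4]. Let $g(t,u)$ be the effect on the cost and on the constraints, per unit length, of a needle variation with value $u$ at time $t$. The relaxed problem uses the convex cone generated by these vectors, whereas a grid only offers their sums. Accordingly, the support function of the set of optimal Pontryagin multipliers is replaced by the value function $w$ of an integer program. For $\tau>0$ and a scheme of order at least two, the expansion reads

$$V_h(\tau\sqrt h)\approx V(0)+V'(0_+)\,\tau\sqrt h+h\min_{v\in S_\tau}w\big(Q(v,\tau)\big).$$

Here $S_\tau$ is the solution set of the linearized problem and $Q$ is the second variation of the cost and the constraints. There is a similar formula for $\theta=sh$. The sign $\approx$ stands for epi-convergence with respect to the right-hand side of the constraints. Under a further condition, satisfied when the dynamic is analytic in the control, ordinary convergence holds at every continuity point of the limit (theorem 20).

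At large scale, $w$ is the support function used in [4]. At small scale, it is the support function of a third set, lying between the Pontryagin and the Lagrange multipliers: the Lagrange multipliers that satisfy the Legendre condition (theorem 13). This has three consequences for schemes of order at least two.

- If the second variation is coercive on the critical cone for each Pontryagin multiplier, then the error is $o(h)$ for all right-hand sides of order $h$ if and only if every Legendre multiplier is a Pontryagin multiplier (corollary 21).
- If $w$ is continuous and the linearized problem is solved by finitely many needles, then, under a sign condition on the second variation, the coefficient of $h$ is asymptotically quasi-periodic in $\theta/h$ (theorem 14).
- For a polynomial problem satisfying all the assumptions of [4], one has $V(\theta)\sim\frac43\theta^2$, while $V_h(\theta)\sim2\theta^2$ for every fixed $h$ (section 6.2).

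The classical error estimates [9, 12, 14] use coercivity and, in the presence of final constraints, controllability of the standard linearization. The multiplier is then unique and the three sets coincide. Mordukhovich [15, section 6.4] recovers Pontryagin's principle from discrete approximations by relaxing the equality constraints, with a tolerance that is large compared with $h$.

The closest results that we know are those of Bourdin and Trélat. In the absence of abnormal Pontryagin multipliers, they show that the target remains reachable with sampled controls [6]. For convex velocity sets they prove the convergence of the values, without a rate, and they obtain the convergence of the costates when the Lagrange multiplier is unique [7]. Our theorem 6 is a quantitative form of the reachability result. To our knowledge, neither theorem 7 nor the limit $w$ has appeared before.

Several tools are borrowed. Rounding with an $O(h)$ error is familiar for finitely many control values [16] and in separable programming [1]; we use the theorem of Bárány and Grinberg [2]. The periodicity argument is that of Gomory [11]. The use of small regular needles to reach a point exactly follows Krener [13]. The second-order analysis follows [3, 4, 5], and lemma 18 is a splitting of Brezis–Lieb type [8].

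Section 2 contains the error estimate, and section 3 studies the integer program. Upper and lower estimates are proved in sections 4 and 5. Section 6 gives three examples.

## 2 Discretization in a relaxed framework

### 2.1 Setting

Let $U$ be the closed ball of $\mathbb R^m$ with centre $0$ and radius $R$. For a Young measure $\mu$ on $[0,T]\times U$, let $y[\mu,\theta]$ solve

$$\dot y_t=\int_Uf(u,y_t,\theta)\,d\mu_t(u),\qquad y_0=y^0(\theta).$$

Classical controls are identified with Dirac measures. We fix a classical control $\bar u$ with $\|\bar u\|_\infty<R$, its trajectory $\bar y=y[\bar u,0]$, and $\eta>0$. Set $K=\{0\}^{n_E}\times\mathbb R_-^{n_I}$ and $n_C=n_E+n_I$. For $\theta\in\mathbb R$ and $r\in\mathbb R^{n_C}$, the relaxed problem is

$$V(\theta,r)=\min_\mu\ \phi(y_T[\mu,\theta],\theta)\quad\text{s.t.}\quad\Phi(y_T[\mu,\theta],\theta)+r\in K,\quad\|y[\mu,\theta]-\bar y\|_\infty\le\eta.$$

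The data are $C^{2,1}$. After a truncation that does not affect the problem, they are bounded together with their derivatives.

The set of Young measures is weakly-$*$ compact and metrizable. On this set, the trajectory and the distance $d_1(\mu,\bar u)=\int_0^T\!\int_U|u-\bar u_t|\,d\mu_t\,dt$ are continuous [4, appendix].

We treat the cost and the constraints together. Set $J=(\phi,\Phi)$ and $F(\mu,\theta)=J(y_T[\mu,\theta],\theta)$. We assume that $J(\bar y_T,0)=0$, which amounts to normalizing the cost and discarding the inactive constraints. Vectors of $\mathbb R^{1+n_C}$ are written $x=(x_0,x_C)=(x_0,x_E,x_I)$. Let $e_0=(1,0)$ and $K_+=\mathbb R_+\times(-K)$. A control satisfies the final constraints with cost at most $c$ exactly when

$$ce_0-F(\mu,\theta)-(0,r)\in K_+.$$

The symbol $[t]$ means evaluation at $(\bar u_t,\bar y_t,0)$. Define the matrix $P_t$ by $-\dot P_t=P_tf_y[t]$ and $P_T=J_y(\bar y_T,0)$. For every absolutely continuous $\delta$,

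$$P_T\delta_T=P_0\delta_0+\int_0^TP_t(\dot\delta_t-f_y[t]\delta_t)\,dt.\tag{2.1}$$

The *needle vector* is

$$g(t,u)=P_t\big(f(u,\bar y_t,0)-f[t]\big)\in\mathbb R^{1+n_C}.$$

The following hypothesis is in force throughout the article.

**Hypothesis 1.**

1. *The control $\bar u$ is the only solution of the relaxed problem for $(\theta,r)=0$.*
2. *There is no nonzero $\lambda\in\mathbb R^{n_C}$ with $\lambda_I\ge0$ such that $\lambda g_C(t,u)\ge0$ for almost all $t$ and all $u\in U$.*

The second condition is the dual form of the qualification condition [4, (2.9)].

Set $B_t=P_tf_u[t]$, $G_t=P_tf_{uu}[t]$, and

$$Av=\int_0^TB_tv_t\,dt,\qquad b=P_0y^0_\theta(0)+\int_0^TP_tf_\theta[t]\,dt+J_\theta(\bar y_T,0).$$

For $v\in L^2$, let $z$ solve $\dot z=f'[t](v,z,\theta)$ with $z_0=\theta y^0_\theta(0)$, and set

$$Q(v,\theta)=\frac12\Big[\int_0^TP_tf''[t](v_t,z_t,\theta)^2dt+\theta^2P_0y^0_{\theta\theta}(0)+J''(\bar y_T,0)(z_T,\theta)^2\Big].$$

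We write $Q=Q^u+Q^c$, where $Q^u(v)=\frac12\int_0^TG_t(v_t,v_t)\,dt$. The map $v\mapsto z$ is compact, so $Q^c$ is weakly sequentially continuous on $L^2\times\mathbb R$.

**Lemma 2.** *For classical controls $u,u'$ with values in $U$,*

$$F(u',\theta)-F(u,\theta)=\int_0^T\big(g(t,u'_t)-g(t,u_t)\big)dt+O\big(\|u'-u\|_1(\|u-\bar u\|_1+\|u'-\bar u\|_1+|\theta|)\big),\tag{2.2}$$

$$F(u,\theta)=\theta b+\int_0^Tg(t,u_t)\,dt+Q^c(u-\bar u,\theta)+O(\|u-\bar u\|_2^3+|\theta|^3).\tag{2.3}$$

*Proof.* Let $\delta=y[u',\theta]-y[u,\theta]$ and $\omega=\|u-\bar u\|_1+\|u'-\bar u\|_1+|\theta|$. By Gronwall's lemma, $\|\delta\|_\infty=O(\|u'-u\|_1)$ and both trajectories are within $O(\omega)$ of $\bar y$. Hence

$$\dot\delta_t-f_y[t]\delta_t=f(u'_t,\bar y_t,0)-f(u_t,\bar y_t,0)+O\big(|\delta_t|(|u'_t-\bar u_t|+\omega)+\omega|u'_t-u_t|\big),$$

and (2.2) follows from (2.1).

Now let $v=u-\bar u$, $\delta=y[u,\theta]-\bar y$ and $\omega=\|v\|_2+|\theta|$. Gronwall's lemma gives $\|\delta\|_\infty=O(\omega)$ and $\|\delta-z\|_\infty=O(\omega^2)$. Expanding $f$ with respect to $(y,\theta)$, we get

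$$\dot\delta_t-f_y[t]\delta_t=f(u_t,\bar y_t,0)-f[t]+\theta f_\theta[t]+\tfrac12\big(f''[t](v_t,\delta_t,\theta)^2-f_{uu}[t](v_t,v_t)\big)+O(|v_t|^2\omega+\omega^3).$$

Apply (2.1), expand $J$ and $y^0$ to the second order, and replace $\delta$ by $z$ in the quadratic terms. This gives (2.3). ∎

### 2.2 Discretized problem

Let $h=T/N$, $t_k=kh$ and $I_k=[t_k,t_{k+1})$. We denote by $\mathcal U_h$ the set of controls equal to a constant $u_k\in U$ on each cell $I_k$, and by $\Pi_h$ the operator of averaging on the cells. The discrete state is given by

$$y_{k+1}=y_k+h\Psi_h(u_k,y_k,\theta),\qquad y_0=y^0(\theta).$$

We assume that $\Psi_h$ is continuous and that $\Psi_h=f+h\psi+O(h^2)$ uniformly, with $\psi$ bounded and Lipschitz. This covers the consistent Runge–Kutta methods and the exact flow.

Set $F_h(u,\theta)=J(y_N,\theta)$ and

$$V_h(\theta,r)=\min_{u\in\mathcal U_h}F_{h,0}(u,\theta)\quad\text{s.t.}\quad F_{h,C}(u,\theta)+r\in K,\quad\max_k|y_k-\bar y_{t_k}|\le\eta.$$

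Let $\chi=\psi-\frac12f_yf$ and $b_\Psi=\int_0^TP_t\chi[t]\,dt$. For the exact flow and for all methods of order at least two, $b_\Psi=0$.

**Lemma 3.** *For $u\in\mathcal U_h$, we have $\max_k|y_k-y_{t_k}[u,\theta]|=O(h)$ and*

$$F_h(u,\theta)=F(u,\theta)+hb_\Psi+O\big(h(h+\|u-\bar u\|_1+|\theta|)\big).$$

*Proof.* The local error is $h^2\chi(u_k,y_{t_k}[u,\theta],\theta)+O(h^3)$. Thus $\delta_k=y_k-y_{t_k}[u,\theta]$ is $O(h)$. With $\omega=h+\|u-\bar u\|_1+|\theta|$, it follows that

$$\delta_{k+1}=\delta_k+\int_{I_k}\Big(f_y[t]\delta_k+h\chi[t]+O\big(h(|u_t-\bar u_t|+\omega)\big)\Big)dt.$$

Therefore $P_{t_{k+1}}\delta_{k+1}-P_{t_k}\delta_k=h\int_{I_k}P_t\chi[t]\,dt$, up to an error of the same form. Summing over $k$ proves the lemma. ∎

We use the following theorem of Bárány and Grinberg [2]. Let $C_1,\dots,C_N$ be subsets of the unit ball of a normed space of dimension $p$, with $0\in\operatorname{conv}C_k$ for all $k$. Then there are $c_k\in C_k$ such that $|c_1+\dots+c_j|\le2p$ for all $j$.

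**Lemma 4.** *For every Young measure $\mu$ and every $\theta$, there is $u\in\mathcal U_h$ such that*

$$\|y[u,\theta]-y[\mu,\theta]\|_\infty\le Ch,\qquad\|u-\bar u\|_1\le d_1(\mu,\bar u)+2\|\Pi_h\bar u-\bar u\|_1+Ch.$$

*Proof.* Let $y=y[\mu,\theta]$, and set

$$\varphi_k(u)=\big(f(u,y_{t_k},\theta),\,|u-(\Pi_h\bar u)_k|\big),\qquad m_k=\frac1h\int_{I_k}\!\int_U\varphi_k\,d\mu_t\,dt.$$

The sets $\varphi_k(U)-m_k$ are uniformly bounded, and their convex hulls contain $0$. We can therefore choose $u_k\in U$ so that all partial sums of $\varphi_k(u_k)-m_k$ are bounded by a constant. The last coordinate gives the second estimate. The other coordinates give

$$\sup_{t'}\Big|\int_0^{t'}\Big(f(u_t,y_t,\theta)-\int_Uf(\cdot,y_t,\theta)\,d\mu_t\Big)dt\Big|\le Ch,$$

and the first estimate follows from Gronwall's lemma. ∎

### 2.3 Restoration of the constraints on a grid

**Lemma 5.** *There exist $M>0$, $u^1,\dots,u^q\in U$ and $a_1,\dots,a_q\in\mathbb R^{n_C}$ with the following properties.*

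1. *Each $a_i$ belongs to the essential range of $g_C(\cdot,u^i)$.*
2. *Let $x\in\mathbb R^{n_C}$ and $L\ge|x|$. Let $\Gamma$ be a continuous map from $\{\beta\in\mathbb R_+^q:|\beta|_1\le ML\}$ to $\mathbb R^{n_C}$ with $|\Gamma(\beta)-x-\sum\beta_ia_i|\le L-|x|$. Then $\Gamma(\beta)\in K$ for some $\beta$.*

*Proof.* The convex cone generated by $-K$ and by the essential ranges of the maps $g_C(\cdot,u)$ is the whole space. Otherwise it would lie in a half-space, whose normal vector would contradict hypothesis 1.

Thus, for each basis vector and for its opposite, adding a finite nonnegative combination of essential values yields a point of $K$. Splitting the coordinates of $\zeta\in\mathbb R^{n_C}$ into positive and negative parts, we obtain a continuous map $\zeta\mapsto\beta(\zeta)\in\mathbb R^q_+$ such that

$$\zeta+\sum\beta_i(\zeta)a_i\in K,\qquad|\beta(\zeta)|_1\le M|\zeta|.$$

The map $\zeta\mapsto\Gamma(\beta(\zeta))-\sum\beta_i(\zeta)a_i$ sends the ball of radius $L$ into itself. By Brouwer's theorem it has a fixed point, at which $\Gamma(\beta(\zeta))\in K$. ∎

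**Theorem 6.** *There exist $\delta>0$ and $C>0$ with the following property. If $u\in\mathcal U_h$ and $h,|\theta|,|r|,\|u-\bar u\|_1\le\delta$, then there is $u'\in\mathcal U_h$ such that*

$$F_{h,C}(u',\theta)+r\in K,\qquad\|u'-u\|_1\le C\big(\operatorname{dist}(F_{h,C}(u,\theta)+r,K)+h\big).$$

*Proof.* ▷ *First step: choice of cells.* Let $\varepsilon=1/(8M)$. The sets $E_i=\{t:|g_C(t,u^i)-a_i|<\varepsilon\}$ have measure at least some $m_0>0$. Call a cell $I_k$ *$i$-good* if

$$|g_C(t,u^i)-g_C(t,u_k)-a_i|\le2\varepsilon\quad\text{on }I_k.$$

The function $t\mapsto g(t,u^i)-g(t,u_k)$ does not involve $\bar u_t$ and is uniformly Lipschitz. Hence, for small $h$, a cell is $i$-good as soon as it contains a point $t\in E_i$ with $|g(t,u_t)|\le\varepsilon/2$.

Since $|g(t,u_t)|\le C|u_t-\bar u_t|$, Markov's inequality shows that the $i$-good cells cover a measure at least $m_0/2$ when $\delta$ is small. We select $q$ disjoint ordered families, the $i$-th consisting of $\lfloor m_0/(2qh)\rfloor$ cells that are $i$-good.

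▷ *Second step: fixed point.* Denote fractional parts by $\{\cdot\}$. For small $\beta\in\mathbb R_+^q$, define $u^\beta\in\mathcal U_h$ by modifying $u$ on each family. On the first $\lfloor\beta_i/h\rfloor$ cells of the $i$-th family, use the value $u^i$. On the next cell $I_k$, use $u_k+\{\beta_i/h\}(u^i-u_k)$. Then $u^\beta$ is continuous in $\beta$, and $\|u^\beta-u\|_1\le2R|\beta|_1$.

Write $F_{h,C}(u,\theta)+r=\xi+x$, where $\xi$ is the projection on $K$. Set $\Gamma(\beta)=F_{h,C}(u^\beta,\theta)+r-\xi$. By (2.2) and lemma 3, for small $\delta$ and $\beta$,

$$\Big|\Gamma(\beta)-x-\sum\beta_ia_i\Big|\le\big(2\varepsilon+C(\delta+|\beta|_1)\big)|\beta|_1+C'h\le\frac{|\beta|_1}{2M}+C'h.$$

Lemma 5 applies with $L=2(|x|+C'h)$, which is $O(\delta)$. It gives $\beta$ with $\Gamma(\beta)\in K$, and we take $u'=u^\beta$. ∎

### 2.4 Error estimate

**Theorem 7.** *Under hypothesis 1, for all sufficiently small $h$, $\theta$ and $r$, the relaxed and the discretized problems have solutions, and*

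$$|V_h(\theta,r)-V(\theta,r)|\le Ch,$$

*with $C$ independent of $(h,\theta,r)$. These solutions converge to $\bar u$ for $d_1$ as $(h,\theta,r)\to0$.*

*Proof.* Apply theorem 6 to $\Pi_h\bar u$, for the given scheme and for the exact flow. We obtain feasible controls for both problems that converge to $\bar u$ in $L^1$. Solutions therefore exist by compactness, and the upper limits of both values are nonpositive.

By lemma 3, any weak-$*$ cluster point of solutions solves the reference problem, so it equals $\bar u$. This proves the convergence. In particular, the constraint involving $\eta$ is inactive for all the controls used below.

Apply lemma 4 to a relaxed solution, and then theorem 6. Each operation changes the cost by $O(h)$, so $V_h\le V+Ch$. Conversely, a discrete solution satisfies the constraints of the exact flow up to $O(h)$. Theorem 6 for the exact flow then gives $V\le V_h+Ch$. ∎

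## 3 The quantized linearized problem

### 3.1 Multipliers and second-order conditions

**Definition 8.** *A* Lagrange multiplier *is a row vector $\ell=(1,\lambda)$ with $\lambda_I\ge0$ and $\ell B_t=0$ for almost all $t$. It is a* Legendre multiplier *if, moreover, $\ell G_t$ is positive semidefinite for almost all $t$. It is a* Pontryagin multiplier *if $\ell g(t,u)\ge0$ for almost all $t$ and all $u\in U$.*

The corresponding sets satisfy $\Lambda^P\subset\Lambda^{Leg}\subset\Lambda^L$. The first is nonempty and compact [4, theorem 16]. Let

$$\kappa=\max_{\ell\in\Lambda^P}\ell b,\qquad\tilde b=b-\kappa e_0.$$

Thus $\kappa$ is the value of the Pontryagin linearized problem of [4].

We now fix $\tau\ge0$, having in mind perturbations $\theta=\tau\sqrt h+O(h)$. For each of the three sets of multipliers, let $\Lambda^\bullet_\tau=\{\ell\in\Lambda^\bullet:\tau\ell\tilde b=0\}$. Let also

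$$S_\tau=\{v\in L^2:\ \tau\tilde b+Av\in-K_+\}.$$

The set $S_0$ is the critical cone. The next hypothesis is assumed in the rest of the article.

**Hypothesis 9** (Second-order sufficient conditions).

1. *There exist $\bar\ell\in\Lambda^P_\tau$ and $\alpha>0$ such that $\bar\ell g(t,u)\ge\alpha|u-\bar u_t|^2$ for almost all $t$ and all $u\in U$.*
2. *For all $v\in S_0\setminus\{0\}$, we have $\max_{\ell\in\Lambda^P_\tau}\ell Q(v,0)>0$.*

These conditions follow from [4, hypothesis 50]. For $\tau=0$ they involve the whole of $\Lambda^P$ and are weaker. In that case the Pontryagin and the standard linearized problems may have different values, a situation excluded by [4, hypothesis 35].

Let $Z$ be the range of $A$.

**Lemma 10.** *The control $\bar u$ has a Lipschitz representative. Moreover, $\tau\ell\tilde b\le0$ for all $\ell\in\Lambda^L$, and $S_\tau$ is nonempty.*

*Proof.* Let $H_t(u)=\bar\ell P_tf(u,\bar y_t,0)$. For $t,t'$ outside a null set,

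$$2\alpha|\bar u_t-\bar u_{t'}|^2\le(H_t-H_{t'})(\bar u_{t'})-(H_t-H_{t'})(\bar u_t)\le C|t-t'|\,|\bar u_t-\bar u_{t'}|.$$

This proves the first claim.

If $\ell\in\Lambda^L$, then $|\ell g(t,u)|\le C|u-\bar u_t|^2$. Hence $\bar\ell+\varepsilon(\ell-\bar\ell)\in\Lambda^P$ for small $\varepsilon>0$, and so $\tau\ell\tilde b\le0$. The same inequality holds on the whole dual cone of $Z+K_+$, because multiples of an element with $\ell_0=0$ can be added to $\bar\ell$. Since $Z+K_+$ is polyhedral, it contains $-\tau\tilde b$. ∎

From now on, $\bar u$, $B$, $G$ and $g$ are Lipschitz, and the columns of each $B_t$ belong to $Z$. Set $\tilde g(t,\delta)=g(t,\bar u_t+\delta)-B_t\delta$. Taylor's formula gives

$$\tilde g(t,\delta)=\tfrac12G_t(\delta,\delta)+O(|\delta|^3),\qquad|\tilde g_\delta(t,\delta)|\le C|\delta|,\qquad|\tilde g(t,\delta)-\tilde g(t',\delta)|\le C|t-t'||\delta|^2.\tag{3.1}$$

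### 3.2 The needle semigroup

**Definition 11.** *Let $D=Z+K_++\mathbb R\,\tau\tilde b$. The* needle semigroup *is*

$$\mathcal N=\operatorname{cl}\Big\{\sum_{j=1}^pg(s_j,u_j)+\xi\ :\ p\ge0,\ (s_j,u_j)\in[0,T]\times U,\ \xi\in D\Big\}.$$

*For $x\in\mathbb R^{1+n_C}$, we set*

$$w(x)=\inf\{c:\ ce_0-x\in\mathcal N\},\qquad\sigma_P(x)=\max_{\ell\in\Lambda^P_\tau}\ell x,\qquad\sigma_{Leg}(x)=\sup_{\ell\in\Lambda^{Leg}_\tau}\ell x.$$

Thus $w(x)$ is the least cost of absorbing the defect $x$ with a whole number of needles of unit length. These objects depend on $\tau$ only through whether $\tau=0$. The elements of the dual cone $D^*$ with $\ell_0=1$ form $\Lambda^L_\tau$. Note that $\tilde g(t,\delta)\in\mathcal N$ whenever $\bar u_t+\delta\in U$.

**Lemma 12.** *The function $w$ is finite and subadditive, and $w(x+ce_0)=w(x)+c$. There is $C_0$ such that*

$$\sigma_P\le w\le\min(\sigma_{Leg},\ \sigma_P+C_0).\tag{3.2}$$

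*For each $\ell\in\Lambda^{Leg}_\tau$, there is $C_\ell$ such that, for all $x$,*

$$w(x)\ge\ell x-C_\ell\,(w(x)-\bar\ell x)^{3/2}.\tag{3.3}$$

*Proof.* The algebraic properties follow from the definition. Every $\ell\in\Lambda^P_\tau$ is nonnegative on $\mathcal N$, so $w\ge\sigma_P$.

▷ *First step: $w$ is bounded above on bounded sets.* Since $g$ is continuous, the vectors of lemma 5 have the form $a_i=g_C(s_i,u^i)$. Set

$$\gamma(\beta)=\sum_i\Big(\lfloor\beta_i\rfloor g(s_i,u^i)+g\big(s_i,\bar u_{s_i}+\{\beta_i\}(u^i-\bar u_{s_i})\big)\Big)\in\mathcal N.$$

This map is continuous, and $|\gamma_C(\beta)-\sum\beta_ia_i|\le C$. Lemma 5 gives $\beta$ with $|\beta|_1\le M(|x_C|+C)$ and $x_C+\gamma_C(\beta)\in K$. Then $w(x)\le x_0+\gamma_0(\beta)\le C'(1+|x|)$.

▷ *Second step: $w\le\sigma_P+C_0$.* Consider the closed convex cone generated by $D$ and the range of $g$. By hypothesis 1, its dual is generated by $\Lambda^P_\tau$. The cone therefore contains $\sigma_P(x)e_0-x$.

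By Carathéodory's theorem, this point is within distance $1$ of a vector $\xi+\sum_{j=0}^{n_C}\beta_jg(s_j,u_j)$ with $\xi\in D$ and $\beta_j\ge0$. Rounding down the $\beta_j$, we find $x'$, bounded independently of $x$, such that $\sigma_P(x)e_0-x+x'\in\mathcal N$. Hence $w(x)\le\sigma_P(x)+w(x')$.

▷ *Third step: $w\le\sigma_{Leg}$.* For all $\delta\in\mathbb R^m$,

$$\tfrac12G_t(\delta,\delta)=\lim_{p\to\infty}p\,\tilde g(t,\delta/\sqrt p)\in\mathcal N.$$

Thus $\mathcal N$ contains the closed convex cone generated by $D$ and these vectors. The dual of this cone is $\{\ell\in D^*:\ell G_t\succeq0\text{ for all }t\}$.

Suppose that $\sigma_{Leg}(x)<\infty$. The elements of the dual cone with $\ell_0>0$ are nonnegative at $\sigma_{Leg}(x)e_0-x$. So are those with $\ell_0=0$, as one sees by adding their multiples to $\bar\ell$. The point $\sigma_{Leg}(x)e_0-x$ therefore belongs to $\mathcal N$.

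▷ *Fourth step: proof of (3.3).* Approximate $w(x)e_0-x$ by vectors $\xi+\sum g(s_j,\bar u_{s_j}+\delta_j)$ with $\xi\in D$. Applying $\bar\ell$ gives $\alpha\sum|\delta_j|^2\le w(x)-\bar\ell x+o(1)$. Applying $\ell$ and using (3.1) gives

$$w(x)-\ell x\ge-C\sum|\delta_j|^3+o(1)\ge-C\Big(\sum|\delta_j|^2\Big)^{3/2}+o(1).$$

These two inequalities imply (3.3). ∎

### 3.3 Coarse and fine grids

The *quantized linearized problem* is

$$W(\tau,x)=\inf_{v\in S_\tau}w\big(x+Q(v,\tau)\big).$$

We define $W_P$ and $W_{Leg}$ in the same way, with $\sigma_P$ and $\sigma_{Leg}$ in place of $w$. These two functions are multiplied by $a^2$ when $(\tau,x)$ is replaced by $(a\tau,a^2x)$, with $a>0$. By (3.2),

$$W_P\le W\le\min(W_{Leg},\ W_P+C_0).\tag{3.4}$$

**Theorem 13.** *The functions $W$ and $W_P$ are finite. For every $x$,*

$$\lim_{a\to\infty}\frac{W(a\tau,a^2x)}{a^2}=W_P(\tau,x),\qquad\lim_{a\downarrow0}\frac{W(a\tau,a^2x)}{a^2}=W_{Leg}(\tau,x)\in\mathbb R\cup\{+\infty\}.$$

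*Proof.* For $\ell\in\Lambda^{Leg}_\tau$, the form $\ell Q^u$ is convex, so $\ell Q$ is weakly lower semicontinuous.

We claim that the sets $\{v\in S_\tau:\sigma_P(x+Q(v,\tau))\le c\}$ are bounded. Otherwise, one of them contains a sequence with $\|v_j\|_2\to\infty$ and $v_j/\|v_j\|_2\rightharpoonup v$. Then $v\in S_0$, and $\ell Q(v,0)\le0$ for all $\ell\in\Lambda^P_\tau$. Since $\bar\ell Q^u\ge\alpha\|\cdot\|_2^2$, we also have $\alpha+\bar\ell Q^c(v,0)\le0$, so $v\ne0$. This contradicts hypothesis 9.

Finiteness follows from the claim, and the first limit follows from (3.4). For the second limit, (3.4) gives the upper estimate. For the lower estimate, let $a_j\downarrow0$ and $v_j\in S_\tau$ satisfy

$$c_j:=a_j^{-2}\,w\big(a_j^2(x+Q(v_j,\tau))\big)\to c<\infty.$$

By (3.2) and the claim, we may assume that $v_j\rightharpoonup v\in S_\tau$. By (3.3), for each $\ell\in\Lambda^{Leg}_\tau$ we have $c_j\ge\ell(x+Q(v_j,\tau))-O(a_j)$. Hence $c\ge\sigma_{Leg}(x+Q(v,\tau))\ge W_{Leg}(\tau,x)$. ∎

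The next result describes the bounded difference $W-W_P$ at infinity.

**Theorem 14.** *Let $\tau=0$, and assume that $w$ is continuous at $0$. Suppose that*

$$x=\sigma_P(x)e_0-\sum_{i=1}^p\beta_ig_i-\xi,$$

*where $\beta_i>0$, the $g_i$ are needle vectors and $\xi\in D$. Suppose also that some $\ell\in\Lambda^P$ satisfies $\ell x=\sigma_P(x)$ and $\ell Q(\cdot,0)\ge0$ on $S_0$.*

*Then $W_P(0,x)=\sigma_P(x)$, and there is a continuous $\mathbb Z^p$-periodic function $\Theta\ge0$, with $\Theta(0)=0$, such that*

$$W(0,sx)=s\,\sigma_P(x)+\Theta(s\beta)+o(1)\qquad\text{as }s\to+\infty.$$

*Proof.* For every $x'$, we have $\ell x'\le W_P(0,x')\le\sigma_P(x')$. This gives the first claim.

By subadditivity of $w$, the function $W(0,\cdot)$ is uniformly continuous, and it does not increase when an element of $\mathcal N$ is subtracted from its argument. Set

$$\omega(\zeta,t)=W\Big(0,-\sum\zeta_ig_i-t\xi\Big).$$

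Then $\omega$ does not increase when $t$ increases, or when some $\zeta_i$ increases by one. Applying $\ell$ to the decomposition of $x$ gives $\ell g_i=\ell\xi=0$. Hence $\omega\ge0$, and $\omega(0,0)=0$.

The equicontinuous functions $\omega(\zeta+(j,\dots,j),j)$ therefore decrease as $j\to\infty$, uniformly on $[0,1]^p$, to a continuous function $\Theta$. The monotonicity of $\omega$ shows that $\Theta$ is periodic and that $\Theta(0)=0$. If $s\ge j$ and all $s\beta_i\ge j$, it also gives

$$\Theta(s\beta)\le\omega(s\beta,s)\le\omega(\{s\beta\}+(j,\dots,j),j).$$

Since $\omega(s\beta,s)=W(0,sx)-s\sigma_P(x)$, the theorem follows. ∎

## 4 Upper estimates of the discretized value function

In sections 4 and 5, we fix $s\in\mathbb R$ and $\rho\in\mathbb R^{n_C}$, and we set

$$\theta_h=\tau\sqrt h+sh,\qquad x=sb+(0,\rho),\qquad\hat x=x+b_\Psi,$$

$$\mathcal V_h(\rho')=\frac{V_h(\theta_h,h\rho')-\kappa\tau\sqrt h}{h}.$$

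**Lemma 15.** *Let $v,v'\in L^2$ and $(s_j,u_j)\in[0,T]\times U$, for $j=1,\dots,p$. Choose $p$ distinct cells, the $j$-th at distance $O(h)$ from $s_j$. Let $u^h$ be equal to $u_j$ on the $j$-th of these cells, and to $\Pi_h(\bar u+\sqrt hv+hv')$ elsewhere. Then $u^h\in\mathcal U_h$ for small $h$, and, uniformly in $(u_j)\in U^p$,*

$$F_h(u^h,\theta_h)=\sqrt h(\tau b+Av)+h\Big(sb+b_\Psi+Q(v,\tau)+Av'+\sum_jg(s_j,u_j)\Big)+o(h).$$

*Proof.* Let $\hat u=\Pi_h(\bar u+\sqrt hv+hv')$. We have

$$\sqrt h\,|(\Pi_hv)_k|\le\|v\|_{L^2(I_k)}\to0\quad\text{uniformly in }k.\tag{4.1}$$

Thus $\hat u\to\bar u$ uniformly, and $(\hat u-\bar u)/\sqrt h\to v$ in $L^2$.

For any $\varphi\in L^2$,

$$A(\Pi_h\varphi-\varphi)=\int_0^T(B-\Pi_hB)(\Pi_h\varphi-\varphi)\,dt=O(h\|\Pi_h\varphi-\varphi\|_1).$$

Hence $A(\hat u-\bar u)=\sqrt hAv+hAv'+o(h)$. By (3.1), $\int_0^T\tilde g(t,\hat u_t-\bar u_t)\,dt=hQ^u(v)+o(h)$.

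Changing $p$ cells adds $h\sum g(s_j,u_j)+o(h)$ to the integral of $g$. The rescaled difference $(u^h-\bar u)/\sqrt h$ still converges weakly to $v$, uniformly in $(u_j)$. We conclude with (2.3) and lemma 3. ∎

The following condition is used only to satisfy the equality constraints exactly.

**Hypothesis 16.** *There is no nonzero $\lambda\in\mathbb R^{n_E}$ such that $\lambda g_E$ vanishes on a neighborhood of the graph of $\bar u$.*

It is void if $n_E=0$. It follows from hypothesis 1 if $f$ is analytic in $u$. We set $W^+(\tau,\hat x)=\limsup_{x'\to\hat x}W(\tau,x')$, where $x'=\hat x$ is allowed.

**Theorem 17.**

1. *There is a sequence $\rho_h\to\rho$ such that $\limsup\mathcal V_h(\rho_h)\le W(\tau,\hat x)$.*
2. *For every $\rho_h\to\rho$, we have $\limsup\mathcal V_h(\rho_h)\le W(\tau,\hat x)+C_1$, with $C_1$ independent of $(\tau,s,\rho)$.*
3. *Under hypothesis 16, for every $\rho_h\to\rho$, we have $\limsup\mathcal V_h(\rho_h)\le W^+(\tau,\hat x)$.*

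*Proof.* ▷ *First step: approximately feasible controls.* Let $x'\in\mathbb R^{1+n_C}$, $c>W(\tau,x')$ and $\varepsilon'>0$. There is $v\in S_\tau$ with $ce_0-x'-Q(v,\tau)\in\mathcal N$. Set $\xi^1=-\tau\tilde b-Av\in K_+$.

Since $\mathbb R\tau\tilde b\subset Z+\mathbb R\xi^1$, there are needles $(s_j,u_j)$, $v'\in L^2$, $\xi\in K_+$ and $\nu\in\mathbb R$ such that

$$\Big|ce_0-x'-Q(v,\tau)-\sum g(s_j,u_j)-Av'-\xi-\nu\xi^1\Big|\le\varepsilon'.$$

The vector $\xi_h=(\sqrt h+h\nu)\xi^1+h\xi$ lies in $K_+$ for small $h$. For any $\rho_h\to\rho$, the controls of lemma 15 satisfy

$$(\kappa\tau\sqrt h+ch)e_0-F_h(u^h,\theta_h)-(0,h\rho_h)=\xi_h+h(x'-\hat x+\epsilon_h),\qquad|\epsilon_h|\le\varepsilon'+o(1).\tag{4.2}$$

Take $x'=\hat x$. Then $u^h$ is feasible for the right-hand side $h(\rho_h+\epsilon_{h,C})$, with cost at most $\kappa\tau\sqrt h+(c+|\epsilon_h|)h$. A diagonal argument proves statement 1. Applying theorem 6 to $u^h$ proves statement 2.

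▷ *Second step: exact feasibility.* Let $\varepsilon>0$ be small. By hypothesis 16, there are $(s'_i,u'_i,\delta_i)$, for $i=1,\dots,n_E$, such that $|u'_i-\bar u_{s'_i}|<\varepsilon$ and the vectors $\partial_ug_E(s'_i,u'_i)\delta_i$ form a basis of $\mathbb R^{n_E}$. Set

$$\gamma(\zeta)=\sum_ig(s'_i,u'_i+\zeta_i\delta_i),\qquad\text{so that }\gamma(0)=O(\varepsilon).$$

The inverse function theorem gives $\varepsilon'\le\varepsilon/4$ and a continuous map $\zeta(\cdot)$ on the ball $\{|\pi|\le2\varepsilon'\}$ of $\mathbb R^{n_E}$ such that $u'_i+\zeta_i(\pi)\delta_i\in U$ and

$$\gamma_E(\zeta(\pi))=\gamma_E(0)+\pi,\qquad|\gamma(\zeta(\pi))-\gamma(0)|\le\varepsilon/2.$$

Let $\mathbf 1$ have entries $0$ on the equality components and $1$ elsewhere. Carry out the first step with

$$x'=\hat x+\gamma(0)+\varepsilon\mathbf 1,\qquad c=W(\tau,x')+\varepsilon,$$

and add the $n_E$ needles $(s'_i,u'_i+\zeta_i(\pi)\delta_i)$. The right-hand side of (4.2) becomes

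$$\xi_h+h\big(\varepsilon\mathbf 1+\gamma(0)-\gamma(\zeta(\pi))+\epsilon_h(\pi)\big),$$

where $\epsilon_h$ is continuous and $|\epsilon_h|\le2\varepsilon'$ for small $h$.

By Brouwer's theorem, $\pi=\epsilon_{h,E}(\pi)$ for some $\pi$. For this $\pi$, the equality components vanish and the others are nonnegative. Thus $\mathcal V_h(\rho_h)\le W(\tau,x')+\varepsilon$ for small $h$. Since $x'-\hat x=O(\varepsilon)$, statement 3 follows. ∎

## 5 Lower estimates and expansion

### 5.1 A decomposition principle on a grid

**Lemma 18.** *Let $u^h\in\mathcal U_h$, and assume that $(u^h-\bar u)/\sqrt h\rightharpoonup v$ in $L^2$. Then*

$$\operatorname{dist}\Big(\frac1h\int_0^T\tilde g(t,u^h_t-\bar u_t)\,dt-Q^u(v),\ \mathcal N\Big)\to0.$$

*Proof.* Set $\gamma_k=u^h_k-\bar u_{t_k}$. The step function $\gamma^h$ with values $\gamma_k/\sqrt h$ converges weakly to $v$. In particular, $\sum|\gamma_k|^2=O(1)$. By (3.1),

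$$\frac1h\int_0^T\tilde g(t,u^h_t-\bar u_t)\,dt-\sum_k\tilde g(t_k,\gamma_k)=O\Big(h\sum_k(|\gamma_k|+h)\Big)=O(\sqrt h).$$

Set $\beta_k=\sqrt h(\Pi_hv)_k$ and $\delta_k=\gamma_k-\beta_k$. The sums $\sum|\beta_k|^2$ and $\sum|\delta_k|^2$ are bounded, and $\max|\beta_k|\to0$ by (4.1). Since $g_{uu}$ is Lipschitz,

$$\tilde g(t_k,\gamma_k)=\tilde g(t_k,\delta_k)+\tilde g(t_k,\beta_k)+G_{t_k}(\delta_k,\beta_k)+O\big(|\delta_k||\beta_k|(|\delta_k|+|\beta_k|)\big).$$

We sum over $k$. The remainders add up to $O(\max|\beta_k|)$. The sum of the terms $\tilde g(t_k,\beta_k)$ tends to $Q^u(v)$. The bilinear terms add up to $\int_0^TG_t(\gamma^h-\Pi_hv,\Pi_hv)\,dt+o(1)$, which tends to zero by weak convergence.

It remains to consider $\sum\tilde g(t_k,\delta_k)$. If $\bar u_{t_k}+\delta_k\notin U$, then $|\delta_k|\ge R-\|\bar u\|_\infty$. This happens for a bounded number of indices. For these indices we replace $\delta_k$ by $\gamma_k$, which changes the sum by $o(1)$. The resulting sum belongs to $\mathcal N$. ∎

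### 5.2 Rate of convergence of perturbed solutions

**Lemma 19.** *Let $h\to0$ along a sequence. Let $u^h$ be classical controls with values in $U$, converging to $\bar u$ in $L^1$. Suppose that, for some $c\in\mathbb R$ and some vectors $x_h$ with $sb+x_h\to x'$,*

$$(\kappa\tau\sqrt h+ch)e_0-F(u^h,\theta_h)-hx_h\in K_+.\tag{5.1}$$

*Then $(u^h-\bar u)/\sqrt h$ is bounded in $L^2$. Each of its weak cluster points $v$ belongs to $S_\tau$ and satisfies $c\ge\sigma_P(x'+Q(v,\tau))$.*

*Proof.* Let $n_h=\|u^h-\bar u\|_2$, which tends to zero. By (2.3),

$$h(ce_0-x')-\sqrt h\,\tau\tilde b-\int_0^Tg(t,u^h_t)\,dt-Q^c(u^h-\bar u,\theta_h)+o(n_h^2+h)\in K_+.\tag{5.2}$$

Consider a scale $m_h\to0$ such that $v^h=(u^h-\bar u)/m_h\rightharpoonup v$ and $\sqrt h/m_h\to\iota\in\{0,1\}$. We have $\int_0^Tg(t,u^h_t)\,dt=m_hAv^h+O(n_h^2)$. Dividing (5.2) by $m_h$ therefore gives $v\in S_{\iota\tau}$.

Let $\ell\in\Lambda^P_\tau$ and $E_h=\{t:|u^h_t-\bar u_t|\le\sqrt{m_h}\}$. The complement of $E_h$ has measure $O(m_h)$, so $1_{E_h}v^h\rightharpoonup v$. Since $\ell g\ge0$ and $\ell Q^u$ is convex,

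$$\liminf\frac1{m_h^2}\int_0^T\ell g(t,u^h_t)\,dt\ge\liminf\ell Q^u(1_{E_h}v^h)\ge\ell Q^u(v).$$

Applying $\ell$ to (5.2) and dividing by $m_h^2$, we obtain

$$\ell Q(v,\iota\tau)\le\iota\,(c-\ell x').\tag{5.3}$$

Suppose that $n_h/\sqrt h$ is unbounded. Along a subsequence, we can take $m_h=n_h$ and $\iota=0$. Then $v\in S_0$, and (5.3) and hypothesis 9 give $v=0$. But applying $\bar\ell$ to (5.2) gives $\alpha+\bar\ell Q^c(v,0)\le0$, a contradiction.

We can therefore take $m_h=\sqrt h$ and $\iota=1$, and (5.3) is the desired inequality. ∎

### 5.3 Expansion of the value function

**Theorem 20.** *Let hypotheses 1 and 9 hold. Let $\theta_h=\tau\sqrt h+sh$ and $x=sb+(0,\rho)$.*

1. *For every $\rho_h\to\rho$,*
$$V_h(\theta_h,h\rho_h)\ge\kappa\tau\sqrt h+h\,W(\tau,x+b_\Psi)+o(h),\tag{5.4}$$
*and equality holds for some sequence $\rho_h\to\rho$. In other words, $\mathcal V_h$ epi-converges to $\rho\mapsto W(\tau,sb+b_\Psi+(0,\rho))$.*

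2. *If hypothesis 16 also holds, equality holds in (5.4) for every $\rho_h\to\rho$, whenever $W(\tau,\cdot)$ is continuous at $x+b_\Psi$. This is the case for a residual set of $\rho$.*

3. *For every $\rho_h\to\rho$, the relaxed value satisfies*
$$V(\theta_h,h\rho_h)=\kappa\tau\sqrt h+h\,W_P(\tau,x)+o(h).$$

*Proof.* ▷ *First step: the discretized value.* Let $u^h$ solve the discretized problem, and let $c_h=\mathcal V_h(\rho_h)$. By theorem 7, $u^h\to\bar u$ in $L^1$. By theorem 17, $c_h$ is bounded above. Let $c>\liminf c_h$, and extract a subsequence along which $c_h\le c$.

Inclusion (5.1) holds with

$$x_h=(0,\rho_h)+h^{-1}(F_h-F)(u^h,\theta_h),$$

and $sb+x_h\to\hat x$ by lemma 3. By lemma 19, we may assume that $v^h=(u^h-\bar u)/\sqrt h\rightharpoonup v\in S_\tau$. Dividing (5.2) by $h$ gives

$$ce_0-\hat x-Q^c(v,\tau)-\frac1h\int_0^T\tilde g(t,u^h_t-\bar u_t)\,dt+o(1)\ \in\ K_++\frac{\tau\tilde b+Av^h}{\sqrt h}\ \subset\ D.$$

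Since $\mathcal N$ is closed and $D+\mathcal N\subset\mathcal N$, lemma 18 yields $ce_0-\hat x-Q(v,\tau)\in\mathcal N$. Hence $c\ge W(\tau,\hat x)$, which proves (5.4). The cases of equality follow from theorem 17.

An epi-limit is lower semicontinuous, and a finite lower semicontinuous function is continuous on a residual set. Since $W(\tau,x+ce_0)=W(\tau,x)+c$, this completes the proof of statements 1 and 2.

▷ *Second step: the relaxed value.* Fix an integer $p\ge1$, and use the exact flow with step $h'=h/p^2$. Then

$$\theta_h=p\tau\sqrt{h'}+p^2sh',\qquad h\rho_h=h'p^2\rho_h.$$

Theorem 7, statement 2 of theorem 17 and (3.4) give

$$\limsup\frac{V(\theta_h,h\rho_h)-\kappa\tau\sqrt h}{h}\le\frac{W(p\tau,p^2x)+C}{p^2}\le W_P(\tau,x)+\frac{C+C_0}{p^2}.$$

Letting $p\to\infty$ proves the upper estimate.

For the lower estimate, let $u^h$ solve the problem for the exact flow with $N^2$ cells. By theorem 7, its cost is $V(\theta_h,h\rho_h)+O(h^2)$, and $u^h\to\bar u$. We conclude by lemma 19, with $x_h=(0,\rho_h)$. ∎

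For $\tau>0$ and $x=0$, statement 3 is the expansion of [4, theorem 54 and remark 55]. For $\tau=0$, it is a formula of the type of Gauvin and Janin [10]. We included it in order to compare $V_h$ with $V$.

**Corollary 21.** *Let hypotheses 1 and 9 hold, and assume that $b_\Psi=0$.*

1. *If $W_{Leg}(\tau,x)>W_P(\tau,x)$, then for all sufficiently small $a>0$,*
$$\liminf_{h\to0}\ h^{-1}(V_h-V)\big(a\tau\sqrt h+a^2sh,\ a^2h\rho\big)>0.$$

2. *If $\Lambda^{Leg}_\tau=\Lambda^P_\tau$, then $(V_h-V)(\tau\sqrt h+sh,h\rho)=o(h)$ for all $s$ and $\rho$.*

3. *Let $\tau=0$, and assume that $\ell Q(\cdot,0)$ is coercive on $S_0$ for each $\ell\in\Lambda^P$. Then $(V_h-V)(0,h\rho)=o(h)$ for all $\rho$ if and only if $\Lambda^{Leg}=\Lambda^P$.*

*Proof.* Statement 1 follows from theorems 13 and 20.

In statement 2, (3.2) gives $w=\sigma_P$, so $W=W_P$ is continuous. It remains to check hypothesis 16. If it failed for some $\lambda$, then $\Lambda^{Leg}$ would contain the line $\bar\ell+\mathbb R(0,\lambda,0)$. By lemma 10, this line would lie in $\Lambda^{Leg}_\tau$, which is compact. Thus hypothesis 16 holds and theorem 20 applies.

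For statement 3, suppose that $\Lambda^{Leg}\ne\Lambda^P$. By convexity, there is a point of $\Lambda^P$ that is a limit of elements of $\Lambda^{Leg}\setminus\Lambda^P$. Coercivity is an open condition, so some $\ell\in\Lambda^{Leg}\setminus\Lambda^P$ satisfies $\ell Q(\cdot,0)\ge0$ on $S_0$. Choose $x=(0,\rho)$ separating $\ell$ strictly from $\Lambda^P$. Then

$$W_{Leg}(0,x)\ge\ell x>\sigma_P(x)\ge W_P(0,x),$$

and statement 1 applies. The converse is statement 2. ∎

**Remark 22.** Let $b_\Psi=0$. In the sense of theorem 20, the quotient $(V_h(\theta,0)-\kappa\theta)/\theta^2$ at $\theta=a\sqrt h$ tends to $W(a,0)/a^2$. As $a\to\infty$, this tends to the coefficient of [4]. As $a\to0$, it tends to the same min-max expression with Legendre multipliers. In both cases the limit $h\to0$ is taken first. We make no general claim about derivatives of $V_h$ for fixed $h$.

## 6 Three examples

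In these examples the integrals are state variables, and $\eta$ is large enough to play no role. In the first two, every consistent Runge–Kutta method is exact.

### 6.1 A periodic error at the first order

Consider the problem of [4, section 6.1]:

$$\min\int_0^Tu_t^2\,dt\quad\text{s.t.}\quad\int_0^Tu_t^3\,dt=\theta,\qquad|u_t|\le1.$$

Here $\bar u=0$, $g=(u^2,u^3)$ and $b=(0,-1)$. Every $(1,\lambda)$ is a Legendre multiplier, while $\Lambda^P$ is given by $|\lambda|\le1$. Hypothesis 9 holds for $\tau=0$.

Suppose that $\sum u_i^2=j+c$, with $j$ an integer and $0\le c<1$. By convexity, the largest value of $\sum u_i^3$ is then $j+c^{3/2}$. Hence, for $s\ge0$,

$$W(0,sb)=w(sb)=\lfloor s\rfloor+\{s\}^{2/3}.$$

For $0\le\theta\le T$, the same computation gives $V(\theta,0)=\theta$ and

$$V_h(\theta,0)-V(\theta,0)=h\big(\{\theta/h\}^{2/3}-\{\theta/h\}\big).$$

The error reaches $4h/27$, so theorem 7 is sharp for Runge–Kutta methods of every order.

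### 6.2 A second derivative that does not converge

Let $T=1$, $m=2$ and $R=2$, and consider

$$\min\int_0^1|u|^2dt\quad\text{s.t.}\quad\int_0^1u_1\,dt=\theta,\qquad\int_0^1(u_1^2-u_1^4-u_2^2)\,dt=0.$$

The solution $\bar u=0$ is unique and qualified, and $\kappa=0$. The Lagrange multipliers are the vectors $(1,0,\lambda)$. They are Legendre multipliers for $\lambda\in[-1,1]$, and Pontryagin multipliers for $\lambda\in[-1,\frac13]$. Taking $\lambda=0$ shows that the second-order conditions of [4] hold, and so does its hypothesis 35.

The set $S_\tau$ is defined by $\int_0^1v_1\,dt=\tau$. On this set,

$$Q(v,\tau)=\tau^2(1,0,1)+Q^u(v-(\tau,0)).$$

The last term belongs to $\mathcal N$, so $W(\tau,0)=\tau^2+w(0,0,\tau^2)$.

A needle of cost $c=|u|^2\le4$ contributes at most $\max(c,c^2-c)$ to $u_1^4-u_1^2+u_2^2$. This bound is attained and is convex in $c$. Therefore, for integers $j\ge0$ and $0\le\rho\le12$,

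$$w(0,0,12j+\rho)=4j+\min\Big(\rho,\ \frac{1+\sqrt{1+4\rho}}2\Big).$$

Since $\Lambda^{Leg}$ is bounded, $w$ is Lipschitz by (3.2) and subadditivity. Theorem 20 gives

$$V_h(\tau\sqrt h,0)=h\big(\tau^2+w(0,0,\tau^2)\big)+o(h),\qquad V(\theta,0)=\tfrac43\theta^2+o(\theta^2).$$

The limiting quotient $V_h/\theta^2$ equals $2$ as long as $\theta^2\le2h$, and tends to $\frac43$ as $\theta^2/h\to\infty$.

Here the discrepancy can also be seen for fixed $h$. For $|\theta|\le1$, the constant control $(\theta,\sqrt{\theta^2-\theta^4})$ is feasible and has cost at most $2\theta^2$. A discrete solution therefore satisfies $h\|u\|_\infty^2\le2\theta^2$. By the second constraint, its cost equals $\int_0^1(2u_1^2-u_1^4)\,dt$. Hence

$$2\theta^2-4\theta^4/h\le V_h(\theta,0)\le2\theta^2.$$

The second derivative at zero, in the sense of Taylor expansions, is thus $4$ on every grid, whereas it is $8/3$ for the relaxed problem.

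### 6.3 Order reduction without perturbation

Let $T=1$ and $R=3$. With time as a state variable, consider

$$\min\int_0^1(u_t-t)^2dt\quad\text{s.t.}\quad\int_0^1\big((u_t-t)^2-(u_t-t)^4\big)dt=0.$$

The solution is $\bar u_t=t$. Hypotheses 1, 9 and 16 hold with $\tau=0$. We use the exact flow. The control $\Pi_h\bar u$ has cost $h^2/12$ and violates the constraint by less than $h^2/12$.

However, a feasible piecewise constant control must satisfy $|u_t-t|\ge1$ somewhere, since otherwise the integrand of the constraint is positive almost everywhere. Its cost is therefore at least $h(1-h)^2$.

Conversely, start from $\Pi_h\bar u$ and raise its value on the first cell up to $1+2h$. The constraint changes sign, so it vanishes for some intermediate value. Thus

$$V_h(0,0)=h+O(h^2),\qquad V(0,0)=0.$$

In this example, $W(0,(0,\rho))=|\rho|$ for $\rho\le0$, while $W(0,(0,\rho))\to1$ as $\rho\downarrow0$. The bound $W^+$ of theorem 17 is attained. The continuity assumption in statement 2 of theorem 20 therefore cannot be removed, even for polynomial data.

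## References

[1] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1:225–245, 1976.

[2] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.*, 41:1–9, 1981.

[3] J. F. Bonnans and N. P. Osmolovskiĭ. Second-order analysis of optimal control problems with control and initial-final state constraints. *J. Convex Anal.*, 17:885–913, 2010.

[4] J. F. Bonnans, L. Pfeiffer, and O. S. Serea. Sensitivity analysis for relaxed optimal control problems with final-state constraints. Inria Research Report RR-7977, hal-00702246v1, 2012.

[5] J. F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems*. Springer, 2000.

[6] L. Bourdin and E. Trélat. Robustness under control sampling of reachability in fixed time for nonlinear control systems. arXiv:2006.10983, 2020.

[7] L. Bourdin and E. Trélat. Convergence in nonlinear optimal sampled-data control problems. arXiv:2302.02965, 2023.

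[8] H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, 88:486–490, 1983.

[9] A. L. Dontchev. An a priori estimate for discrete approximations in nonlinear optimal control. *SIAM J. Control Optim.*, 34:1315–1328, 1996.

[10] J. Gauvin and R. Janin. Directional behaviour of optimal solutions in nonlinear mathematical programming. *Math. Oper. Res.*, 13:629–649, 1988.

[11] R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. Nat. Acad. Sci. USA*, 53:260–265, 1965.

[12] W. W. Hager. Runge-Kutta methods in optimal control and the transformed adjoint system. *Numer. Math.*, 87:247–282, 2000.

[13] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control*, 12:43–52, 1974.

[14] K. Malanowski, C. Büskens, and H. Maurer. Convergence of approximations to nonlinear optimal control problems. In *Mathematical programming with data perturbations*, pages 253–284. Dekker, 1998.

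[15] B. S. Mordukhovich. *Variational analysis and generalized differentiation II*. Springer, 2006.

[16] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Math. Program.*, 133:1–23, 2012.
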